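# Silently Non-Compliant Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit agent inside a larger system is often not told that its action was suppressed. Kveton, Liu, Kruijssen, and Nie proved $\tilde O(d\sqrt n)$ regret for linear rewards and logistic compliance with $d$ features over $n$ rounds, provided that the agent sees whether each action complied. We remove this feedback. The agent then observes only a noisy product of two unknown models. For large action sets, existing techniques reach a nearly $\sqrt n$ rate only at horizons almost exponential in $d$. We prove regret $\sqrt n\,(d\kappa)^{O(\sqrt{\log n})}$ for arbitrary action sets, where $\kappa$ is the usual constant of the logistic model. Hence a quasi-polynomial horizon suffices. On a fixed action set, we attain this bound in polynomial time without fitting either model. The proof uses Hermite–Padé approximation, a tool from transcendental number theory. Smoothness alone cannot give the result: deleting some high-order Taylor terms from the exponential in the sigmoid raises the regret from $n^{1/2+o(1)}$ to $n^{1-o(1)}$.

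## 1 INTRODUCTION

Bandit algorithms [18] are commonly one stage of a pipeline, whose later stages may block their actions. Kveton et al. [17] model this with a linear mean reward $a^\top\theta_*$ and a logistic compliance probability $\mu(a^\top\psi_*)$, and maximize the product of the two. Their agent sees the action that was taken. It can therefore estimate the two factors from separate observations.

We call non-compliance *silent* when this information is missing. For instance, a recommender may receive only click logs. A missing click then means that the item was either ignored or never shown. Kveton et al. discuss unobserved taken actions under the name *single model*. They argue that the resulting reward function can be hard to learn, and use a tuned neural network as a baseline for it. This leaves a basic question about their model open. Is it learnable without compliance feedback?

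Other work on non-compliance [7, 8, 15, 25] studies finitely many arms without shared features. Reductions to regression [11] apply to our problem, but their regret grows with the square root of the number of actions. Products of linear functions and other low-degree polynomials [13, 14, 16] can be lifted to linear bandits. For the sigmoid, such a lift needs degree $k\gtrsim\log n/\log\log n$ and $\binom{d+k}{k}$ features. This number is $n^{o(1)}$ only when $n\ge\exp[d^{1-o(1)}]$. Kernel bandits [26] rely on smoothness in a similar way. The eluder dimension [23] is small for generalized linear models, but is exponential already for one ReLU unit [9, 19]. Chen et al. [4] show that observing only the sum of two generalized linear rewards can be exponentially harder than observing both. Our reward function is a gated linear unit [6], and we know of no earlier nearly $\sqrt n$ bound for it that avoids the exponential horizon on general action sets.

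We make three contributions. First, we prove that an optimistic algorithm, `SilentUCB`, has regret $\sqrt n\,(d\kappa)^{O(\sqrt{\log n})}$ on arbitrary, adaptively chosen action sets. This follows from a new bound on the eluder dimension of gated linear units. Second, we give a polynomial-time algorithm, `SilentElim`, with the same regret on any fixed finite action set. Third, we construct an analytic link, arbitrarily close to the sigmoid, for which such bounds are impossible.

Section 2 defines the problem and Section 3 presents the algorithms. The upper bounds are in Section 4 and the lower bound is in Section 5. Section 6 lists what remains open. All proofs are in the appendices.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$, $\|v\|_V=\sqrt{v^\top Vv}$, and $\mu(s)=1/(1+e^{-s})$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

Actions are feature vectors in a known set $\mathcal A\subseteq[-1,1]^d$. For a known $S\ge1$, the parameter set is

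$$\mathcal W=\left\{(\theta,\psi)\in[-1,1]^d\times[-S,S]^d:\ |a^\top\theta|\le1\text{ and }|a^\top\psi|\le S\text{ for all }a\in\mathcal A\right\}.$$

This covers the standard normalization $\|a\|_2\le1$, $\|\theta\|_2\le1$, $\|\psi\|_2\le S$. The coordinate bounds are not restrictive, because they hold automatically in the basis given by a barycentric spanner [2]. We define

$$\kappa=1+e^S,\qquad \ell=\log(d\kappa).$$

Note that $1\le S\le\ell$. Up to a constant factor, $\kappa$ is the inverse of the smallest slope of $\mu$ on $[-S,S]$.

The mean reward of proposing action $a$ under $w=(\theta,\psi)$ is

$$h_w(a)=\mu(a^\top\psi)\,a^\top\theta .$$

In round $t\in[n]$, the agent receives a nonempty compact set $\mathcal A_t\subseteq\mathcal A$, which may depend on the past. It proposes $A_t\in\mathcal A_t$ and observes one number $Y_t$. For an unknown $w_*=(\theta_*,\psi_*)\in\mathcal W$, the noise $Y_t-h_{w_*}(A_t)$ is zero-mean and $1$-sub-Gaussian given the past and $A_t$. The main example is *binary rewards*. There the action complies with probability $\mu(A_t^\top\psi_*)$, a compliant action is clicked with probability $A_t^\top\theta_*$, and $Y_t$ indicates the click.

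The regret is the same as in [17],

$$R(n)=\mathbb E\left[\sum_{t=1}^n\max_{a\in\mathcal A_t}h_{w_*}(a)-h_{w_*}(A_t)\right].$$

Only the feedback is weaker. We assume $n\ge2$, and make no assumption on the diversity or convexity of the action sets.

## 3 ALGORITHMS

Very different pairs $(\theta,\psi)$ can explain the same observations. Therefore, neither of our algorithms tries to identify the two factors.

### 3.1 Optimism in the Product

`SilentUCB` is the optimistic least-squares algorithm of Russo and Van Roy [23], applied to the class $\{h_w\}$. Its confidence radius is $\beta=C_0\,d\log(2dSn)$ for a large enough absolute constant $C_0$. Our contribution is its analysis.

**Algorithm 1** `SilentUCB`. In each round $t\in[n]$:

1. Choose $\hat w_t\in\arg\min_{w\in\mathcal W}\sum_{s<t}(h_w(A_s)-Y_s)^2$.
2. Let $\mathcal W_t=\{w\in\mathcal W:\sum_{s<t}(h_w(A_s)-h_{\hat w_t}(A_s))^2\le\beta\}$.
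3. Choose $(A_t,w_t)\in\arg\max_{a\in\mathcal A_t,\,w\in\mathcal W_t}h_w(a)$ and propose $A_t$.

### 3.2 Linear Tests

Our main idea is that checking a reward is much cheaper than computing it. We linearize the statement "action $a$ has mean reward $c$", using features that depend on both $a$ and $c$.

Fix $\varepsilon\in(0,1]$. A *test at scale $\varepsilon$* consists of maps $u:\mathcal W\to\mathbb R^\rho$ and $v:\mathcal A\times[-1,1]\to\mathbb R^\rho$, and numbers $\Lambda\ge1$ and $H\ge e$. Its *size* is $B=60\Lambda^2\rho\log H$. We require that $\|u\|_2\le1$, $\|v\|_2\le H$, and

$$|h_w(a)-c|\le\varepsilon\quad\Longrightarrow\quad|u(w)^\top v(a,c)|\le\Lambda\,\frac{|h_w(a)-c|}{\varepsilon}+\frac1B. \tag{1}$$

The test *rejects* $(w,a,c)$ if $|u(w)^\top v(a,c)|\ge1$.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, there are four explicit tests at scale $\varepsilon$, each of size at most*

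$$\exp\left[O\left(\ell^2+\ell\sqrt{\log(1/\varepsilon)}\right)\right],$$

*such that every $(w,a,c)$ with $|h_w(a)-c|\ge\varepsilon$ is rejected by at least one of them.*

*Proof.* See Appendix A. □

### 3.3 Elimination by Certified Values

`SilentElim` is for a fixed finite action set, $\mathcal A_t=\mathcal A$. It is a phased elimination algorithm [18] that samples an action only when no value for it is certified by earlier samples. This is in the spirit of KWIK learning [20]. Recovering a function from polynomial features of its graph also appears in Marx et al. [22].

**Algorithm 2** `SilentElim`. Initially, all actions are active. For $\varepsilon=\frac12,\frac14,\dots$ while $\varepsilon\ge n^{-1/2}$:

1. Let $v_1,\dots,v_4$ be the maps in Theorem 1 and $\bar B$ be the largest test size, rounded up. Let $\delta=\varepsilon/\bar B^2$ and $\mathcal G=\delta\mathbb Z\cap[-1,1]$. Set $V_k=I/4$ for $k\in[4]$.
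2. Process the active actions $a$ one at a time.
   - If some $c\in\mathcal G$ satisfies $\|v_k(a,c)\|_{V_k^{-1}}\le1$ for all $k\in[4]$, set $\hat h(a)=c$.
   - Otherwise, propose $a$ for $\lceil16\delta^{-2}\log(2n)\rceil$ rounds. Let $c\in\mathcal G$ be nearest to the average reward and set $\hat h(a)=c$. For each $k$ with $\|v_k(a,c)\|_{V_k^{-1}}>1$, add $v_k(a,c)v_k(a,c)^\top$ to $V_k$.
3. Keep the actions whose $\hat h(a)$ is within $2\varepsilon$ of the largest.

After the last phase, propose any active action. Stop as soon as $n$ rounds have passed.

## 4 ANALYSIS

We start with the structural consequence of Theorem 1. An *$\varepsilon$-eluder sequence* is a list of triples $(w_i,a_i,c_i)\in\mathcal W\times\mathcal A\times[-1,1]$ such that, for every $i$,

$$|h_{w_i}(a_i)-c_i|\ge\varepsilon,\qquad\sum_{j<i}(h_{w_i}(a_j)-c_j)^2\le\varepsilon^2 .$$

Its maximum length bounds the eluder dimension relative to a fixed reference function [19, 23]. Here the reference values $c_i$ may be arbitrary.

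**Theorem 2.** *For $\varepsilon\in(0,1]$, every $\varepsilon$-eluder sequence has length at most $\exp[O(\ell^2+\ell\sqrt{\log(1/\varepsilon)})]$.*

Our main result is the following.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $w_*\in\mathcal W$, the bound*

$$R(n)\le\sqrt n\,(d\kappa)^{C\sqrt{\log n}} \tag{2}$$

*holds for*

*(a)* `SilentUCB` *on arbitrary action sets, and*

*(b)* `SilentElim` *on any fixed finite action set.*

*When $\ell\le\sqrt{\log n}$,* `SilentElim` *uses $|\mathcal A|\,n^{O(1)}$ arithmetic operations. Otherwise, every policy satisfies (2).*

*Proof.* Both theorems are proved in Appendix B. □

By the AM-GM inequality, (2) implies that for every $\eta>0$,

$$R(n)\le(d\kappa)^{O(\log(d\kappa)/\eta)}\;n^{1/2+\eta}.$$

In particular, the regret is $n^{1/2+o(1)}$ whenever $\log(d\kappa)=o(\sqrt{\log n})$. The exponent $1/2$ is optimal, because $\psi_*=0$ gives a linear bandit. So in this range, compliance feedback improves the minimax regret by a factor of at most $n^{o(1)}$. For constant $d$, polynomial features already lose only logarithmic factors. Our gain is in the dependence on $d$: the required horizon falls from $\exp[d^{1-o(1)}]$ to $d^{O(\log d)}$ for constant $S$ and $\eta$.

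The proof rests on the following observation. For $c\ne0$, the equation $h_w(a)=c$ says that the point

$$(z,y)=(-a^\top\psi,\ a^\top\theta/c-1)$$

lies on the curve $y=e^z$. Both coordinates are affine in $w$. Hence a polynomial of degree $m$ in $(z,y)$ is a linear function of $(d+1)^{O(m)}$ features of $w$. A Taylor polynomial of degree $m$ matches the curve to order $m$. A polynomial in both variables has about $m^2$ coefficients and can match it to order about $m^2$. Thus accuracy $\varepsilon$ needs only degree about $\sqrt{\log(1/\varepsilon)}$.

This count is classical. It underlies the method of Bombieri and Pila [3], and Coman and Poletsky [5] determined how small a polynomial can be on the exponential curve. The count alone is not enough for us, because the polynomial must also grow at a controlled rate away from the curve. We use the explicit approximants of Hermite [12] and Mahler [21], and write their growth in terms of densities of sums of exponential random variables. These are Pólya frequency functions [24], and their positivity supplies the required lower bounds.

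## 5 OTHER COMPLIANCE LINKS

With compliance feedback, the exact link is unimportant. The regret decomposition in [17] can be combined with confidence bounds for any link whose slope is bounded above and away from zero [10]. This fails under silent non-compliance.

For a set $\mathcal I$ of nonnegative integers, define

$$g_{\mathcal I}(s)=\left(1+\sum_{k\in\mathcal I}\frac{(-s)^k}{k!}\right)^{-1},\qquad s\in[-1,1].$$

If $\mathcal I$ contains all nonnegative integers, then $g_{\mathcal I}=\mu$. If it contains $\{0,\dots,k_0\}$ for a large $k_0$, then $g_{\mathcal I}$ and any fixed number of its derivatives are arbitrarily close to those of $\mu$.

**Theorem 4.** *For every $k_0\ge4$, there is a set $\mathcal I\supseteq\{0,\dots,k_0\}$ with the following property. Replace $\mu$ by the known link $g_{\mathcal I}$, let $S=1$, and let the rewards be binary. For every integer $p\ge1$, there are a horizon $n\ge p$, a dimension $d$ with $\log d\le(\log\log n)^2$, and a fixed finite action set, on which every algorithm has*

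$$R(n)\ge\tfrac14\,n^{1-1/p}$$

*for some $w_*\in\mathcal W$.*

*Proof.* See Appendix C. □

For the same $d$ and $n$, the logistic link has regret $n^{1/2+o(1)}$ by Theorem 3. Yet $1/g_{\mathcal I}$ is entire, and its Taylor coefficients are no larger in magnitude than those of $1/\mu$. So no analysis that uses only upper bounds on these coefficients can prove Theorem 3.

## 6 CONCLUSIONS

The logistic-linear model of non-compliance can be learned at a nearly $\sqrt n$ rate without ever observing compliance. The price is at most quasi-polynomial in the dimension. This is a specific property of the exponential function and fails for arbitrarily close analytic links.

Three questions remain open. First, we do not know whether the price can be made polynomial in $d$. Our constants are also not optimized for practical use. Second, our efficient algorithm needs a fixed action set. Third, we treat one logistic filter and assume that a suppressed action earns nothing. Several silent filters, or a replacement action with an unknown reward, are not covered by our tests.

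## A PROOF OF THEOREM 1

Let $\lambda=\ell+\sqrt{\log(1/\varepsilon)}$. We show that all sizes are $\exp[O(\ell\lambda)]$. For a triple $(w,a,c)$, write $F=h_w(a)-c$. We describe each test by the function $T=u(w)^\top v(a,c)$.

**Test 1: small values.** Let

$$B_1=240\kappa^2d\log(3d/\varepsilon),\qquad K=2\kappa B_1,\qquad T_1=\mathbb 1\{|c|\le\varepsilon/K\}\,\frac{2a^\top\theta}{\varepsilon}.$$

Take $u=\theta/\sqrt d$, $\rho=d$, $H=3d/\varepsilon$, and $\Lambda=2\kappa$, so that the size is $B_1$. We have $|h_w(a)|\le|a^\top\theta|\le\kappa|h_w(a)|$. For $|c|\le\varepsilon/K$, the second inequality gives

$$|T_1|\le2\kappa|F|/\varepsilon+2\kappa/K,$$

which is (1). If also $|F|\ge\varepsilon$, then $|h_w(a)|\ge\varepsilon/2$, and the first inequality gives $|T_1|\ge1$. So Test 1 rejects every triple with $|F|\ge\varepsilon$ and $|c|\le\varepsilon/K$.

For later use, note that

$$\ell\le\log K=O(\ell+\log\lambda),\qquad\log^2K=O(\ell\lambda),\qquad\log(1/\varepsilon)\le K. \tag{3}$$

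**Change of variables.** For $|c|>\varepsilon/K$, define

$$z=-S-a^\top\psi\in[-2S,0],\qquad y=e^{-S}(a^\top\theta/c-1),\qquad r=ye^{-z}.$$

Substituting $a^\top\theta=(1+e^{-a^\top\psi})(c+F)$ gives $r-1=(1+e^{a^\top\psi})F/c$. Therefore,

$$|F/c|\le|r-1|\le\kappa|F/c|. \tag{4}$$

The other three tests are multiples of the polynomial

$$P_m(z,y)=E(z)+(r-1)Q(z,r)$$

from Lemma 6, for some $m\ge6\ell$.

We first bound their dimensions and norms. By Lemma 6(a) and (b), $|P_m|\le2m+1$ on $[-1,0]\times[0,1/e]$. Lagrange interpolation on a uniform grid in this rectangle shows that the absolute values of the coefficients of $P_m$ sum to $\exp[O(m^2)]$.

Now expand $P_m(z,y)$ in the entries of $(\theta,\psi/S)$, which lie in $[-1,1]$. The number of monomials is

$$\rho\le(d+1)^{3m}\le e^{3\ell m}.$$

Their coefficients depend only on $(a,c)$, and their absolute values sum to at most

$$\exp[O(m^2)]\,\big(S(d+1)\big)^m\big((d+1)K/\varepsilon\big)^{2m}.$$

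Let $u$ be the vector of monomials divided by $\sqrt\rho$, and let $v$ absorb all other factors. The multipliers of $P_m$ below do not depend on $w$ and are at most $\exp[O(m^2)]/\varepsilon$. So we can take

$$\log H=O\big(m^2+m\log(K/\varepsilon)\big).$$

By (3), this is $\exp[O(m)]$ whenever $m\ge\lambda$ or $m\ge\log K$.

**Test 2: small relative errors.** Let $m\ge17\lambda$ be even and

$$T_2=\mathbb 1\{|c|\ge2\varepsilon\}\,\frac{2e^{4Sm}c}{\varepsilon}\,P_m(z,y).$$

Since $m\ge6eS$, Lemma 6(a) gives $|E|\le e^{-2m^2}$. Thus $E$ contributes to $T_2$ at most

$$\eta_2=2e^{4Sm-2m^2}/\varepsilon\le\exp[1+4\ell m+\lambda^2-2m^2].$$

If $|F|\le\varepsilon$ and $|c|\ge2\varepsilon$, then $|r|\le\kappa$ by (4). Lemma 6(b) and (4) then give

$$|T_2|\le\Lambda|F|/\varepsilon+\eta_2,\qquad\Lambda=4m\,e^{4Sm}\kappa^{2m}.$$

Hence the size satisfies $B\le e^{C_1\ell m}$, where $C_1$ is an absolute constant that does not depend on $m$. Choose $m$ as the smallest even integer that is at least $(C_1+17)\lambda$. Then $\eta_2\le1/B$, so (1) holds, and $B=\exp[O(\ell\lambda)]$.

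Suppose that $|F|\ge\varepsilon$, $|c|>\varepsilon/K$, and $|r-1|\le1/2$. By (4), $|c|\ge2\varepsilon$ and $|c|\,|r-1|\ge\varepsilon$. Lemma 6(d) gives $|T_2|\ge2-\eta_2\ge1$. So Test 2 rejects.

**Tests 3 and 4: large relative errors.** For $m\ge6\log K$, let

$$T=\mathbb 1\{|c|>\varepsilon/K\}\,4e^{8m^2}P_m(z,y).$$

The remainder $E$ contributes at most $\eta_3=4e^{8m^2}(6S/m)^{2m^2}$. If $|F|\le\varepsilon$ and $|c|>\varepsilon/K$, then (4) gives $|r-1|\le\kappa K|F|/\varepsilon$ and $|r|\le2\kappa K$. By Lemma 6(b),

$$|T|\le\Lambda|F|/\varepsilon+\eta_3,\qquad\Lambda=8m\,e^{8m^2}(2\kappa K)^{2m}.$$

Hence $B\le e^{C_2m^2}$, where $C_2$ is an absolute constant that does not depend on $m$. Since $S\le\log K$, we have $\eta_3\le1/B$ as soon as

$$m\ge6e^{(C_2+10)/2}\log K.$$

Test 3 uses the smallest even such $m$ and Test 4 the smallest odd one. Both satisfy (1), and their sizes are $\exp[O(\log^2K)]=\exp[O(\ell\lambda)]$ by (3).

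Suppose that $|c|>\varepsilon/K$ and $|r-1|>1/2$. One of these two tests has $(-1)^mr\ge0$. For that test, Lemma 6(c) gives $|T|\ge2-\eta_3\ge1$.

The three cases cover all triples with $|F|\ge\varepsilon$. □

## B PROOFS OF THEOREMS 2 AND 3

**Proof of Theorem 2.** Assign each triple of the sequence to a test that rejects it. A subsequence of an eluder sequence is an eluder sequence. So it suffices to show that a test of size $B$ receives fewer than $B^2$ triples.

Suppose otherwise, and keep the first $N=\lceil B^2\rceil\le2B^2$ of them. Let

$$u_i=u(w_i),\qquad v_i=v(a_i,c_i),\qquad V_i=I/4+\sum_{j<i}v_jv_j^\top.$$

For $j<i$, we have $|h_{w_i}(a_j)-c_j|\le\varepsilon$, so (1) applies. It gives

$$\|u_i\|_{V_i}^2\le\frac14+2\Lambda^2+\frac{2N}{B^2}\le7\Lambda^2 .$$

Since $|u_i^\top v_i|\ge1$, the Cauchy-Schwarz inequality gives $\|v_i\|_{V_i^{-1}}^2\ge1/(7\Lambda^2)$. By Lemma 5,

$$\sqrt N\le56\Lambda^2\rho\log H<B,$$

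which is a contradiction. □

For Theorem 3, note that $R(n)\le2n$ always. This implies (2) when $\ell>\sqrt{\log n}$ and $C\ge2$. So assume that $\ell\le\sqrt{\log n}$. Then one number

$$M=\exp\left[O\left(\ell\sqrt{\log n}\right)\right]$$

bounds both $\bar B$ and the length of every $\varepsilon$-eluder sequence, for all $\varepsilon\in[n^{-1/2},1]$.

**Proof of Theorem 3(a).** The argument follows [23]. Let $\mathcal N$ be the size of a smallest $1/n$-cover of $\{h_w\}$ in the supremum norm. Proposition 2 of [23], for functions with range of length $2$ and $1$-sub-Gaussian noise, states that with probability at least $1-2/n$,

$$\sum_{s<t}(h_{\hat w_t}(A_s)-h_{w_*}(A_s))^2\le8\log(n\mathcal N)+32+2\sqrt{8\log(4n^3)}$$

for all $t\in[n]$. The map $w\mapsto h_w(a)$ is $2d$-Lipschitz in the maximum norm on $\mathcal W$. Hence $\log\mathcal N=O(d\log(2dSn))$, and the right-hand side is at most $\beta$.

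On this event, $w_*\in\mathcal W_t$ for all $t$. So the regret in round $t$ is at most

$$\Delta_t=h_{w_t}(A_t)-h_{w_*}(A_t)\in[0,2],$$

and $\sum_{s<t}(h_{w_t}(A_s)-h_{w_*}(A_s))^2\le4\beta$.

Fix $\varepsilon\in[n^{-1/2},1]$. Distribute the rounds with $\Delta_t\ge\varepsilon$, in order, into $\lceil4\beta/\varepsilon^2\rceil$ bins. Put round $t$ into a bin on whose current rounds the total squared error of $w_t$ is at most $\varepsilon^2$. Such a bin exists by averaging. Each bin is then an $\varepsilon$-eluder sequence with $c_t=h_{w_*}(A_t)$. So at most $5\beta M/\varepsilon^2$ rounds have $\Delta_t\ge\varepsilon$. Integrating over $\varepsilon$ gives

$$\sum_{t=1}^n\Delta_t\le\sqrt n+\int_{n^{-1/2}}^1\frac{5\beta M}{\varepsilon^2}\,d\varepsilon+5\beta M=(1+5\beta M)\sqrt n .$$

The failure event adds at most $4$ to the expected regret. Since $\beta=\exp[O(\ell\sqrt{\log n})]$, this proves (2). □

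**Proof of Theorem 3(b).** The average of a completed batch is within $\delta/2$ of its mean, except with probability $2(2n)^{-2}$. There are at most $n$ batches. So with probability at least $1-1/n$, every sampled pair satisfies $|h_{w_*}(a)-c|\le\delta$. We work on this event and fix a phase.

Let $B_k$ be the size of test $k$. By Lemma 5 with $A=1$, the matrix $V_k$ is updated at most $B_k^2/50$ times. Every completed batch updates some $V_k$, because no grid value was certified before it. So the phase starts at most $\bar B^2$ batches.

Let $u_k=u_k(w_*)$. By (1) and the choice of $\delta$, every vector $v$ added to $V_k$ satisfies $|u_k^\top v|\le2/B_k$. Hence, throughout the phase,

$$\|u_k\|_{V_k}^2\le\frac14+\frac4{50}<1 .$$

If a value $c$ is certified for $a$, then the Cauchy-Schwarz inequality gives $|u_k^\top v_k(a,c)|<1$ for all $k$. No test rejects $(w_*,a,c)$, so $|h_{w_*}(a)-c|<\varepsilon$ by Theorem 1.

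Thus all estimates in the phase are accurate to $\varepsilon$. An optimal action survives, and all survivors have gap at most $4\varepsilon$. It follows that the actions proposed in the phase with scale $\varepsilon$ have gap at most $8\varepsilon$. The regret of that phase is at most

$$8\varepsilon\,\bar B^2\left\lceil16\delta^{-2}\log(2n)\right\rceil=O\big(M^6\log(2n)/\varepsilon\big).$$

These terms sum to $O(M^6\sqrt n\log(2n))$. The rounds after the last phase add at most $8\sqrt n$, and the failure event adds at most $2$. This proves (2).

There are $O(\log n)$ phases and $O(M^2\sqrt n)$ grid values. The coefficients of $P_m$ come from a partial fraction expansion. Computing one vector $v_k(a,c)$, its norm, or one matrix update takes $M^{O(1)}$ operations. Since $M=n^{O(1)}$, the total is $|\mathcal A|\,n^{O(1)}$. □

## C PROOF OF THEOREM 4

Choose odd integers $k_1<k_2<\cdots$ with $\log k_p\ge(2p+3)k_{p-1}$, and let

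$$\mathcal I=\{0,\dots,k_0\}\cup\{k_1,k_2,\dots\}.$$

Fix $p$, and write $k=k_p$ and $k'=k_{p-1}$. Let $\phi=1/g_{\mathcal I}$, and let $\phi_0$ consist of its terms of degree at most $k'$. Since $k_0\ge4$, both functions take values in $[1,4]$ on $[-1,1]$. Since $k$ is odd,

$$\left|\phi_0(s)-\phi(s)-\frac{s^k}{k!}\right|\le\frac{|s|^k}{2\,k!},\qquad s\in[-1,1]. \tag{5}$$

**Instances.** Let $N=k^{pk}$ and $q=k^{2p+2}$. There are unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^q$ with $|\xi_i^\top\xi_j|\le k^{-p}$ for all $i\ne j$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $N^2e^{-k^2/2}<1$.

Let $s_{ij}=\xi_i^\top\xi_j$ and define the actions

$$a_j=\left(\xi_j^{\otimes l}/\sqrt{l!}\right)_{l=0}^{k'},\qquad j\in[N].$$

Their dimension is $d\le(q+1)^{k'}$, so $\log d\le\log^2k$.

Let $\psi_i$ equal $\xi_i$ in block $l=1$ and zero elsewhere. Let $\theta_i$ equal $1/2$ in block $0$, equal $(-\xi_i)^{\otimes l}/(4\sqrt{l!})$ in the blocks $l\in\mathcal I\cap[k']$, and zero elsewhere. Then

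$$a_j^\top\psi_i=s_{ij},\qquad a_j^\top\theta_i=\phi_0(s_{ij})/4\in[1/4,1],$$

and $w_i=(\theta_i,\psi_i)\in\mathcal W$. The Euclidean norms of all these vectors are at most $2$.

Under $w_i$, the reward of $a_j$ is Bernoulli with mean $1/4+\Delta_{ij}$, where

$$\Delta_{ij}=\frac{\phi_0(s_{ij})-\phi(s_{ij})}{4\phi(s_{ij})}.$$

By (5), the common diagonal value $\Delta=\Delta_{ii}$ lies in $[1/(32\,k!),\,3/(8\,k!)]$. For $j\ne i$,

$$|\Delta_{ij}|\le12\Delta/N\le\Delta/\sqrt N.$$

**Regret.** The rest is a standard change of measure [18]. Let $n=\lfloor N/(160\Delta^2)\rfloor$, which is at least $N$. Run the algorithm in an auxiliary environment where all rewards are Bernoulli with mean $1/4$. Some action $a_i$ is proposed at most $n/N$ times in expectation.

For $|x|\le1/8$, the KL divergence between Bernoulli distributions with means $1/4$ and $1/4+x$ is at most $10x^2$. So the divergence between the auxiliary run and the run under $w_i$ is at most

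$$10\Delta^2\,\frac nN+10\,\frac{\Delta^2}{N}\,n\le\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Hence, under $w_i$, action $a_i$ is proposed at most $n/N+n/4\le n/2$ times in expectation. Every other action has gap at least $\Delta/2$, so $R(n)\ge n\Delta/4$.

Finally, $\Delta\ge k^{-k}=N^{-1/p}\ge n^{-1/p}$, and $\log d\le\log^2k\le(\log\log n)^2$. □

## D TECHNICAL LEMMAS

The first lemma is a form of the elliptical potential lemma [1].

**Lemma 5.** *Let $v_1,\dots,v_N\in\mathbb R^\rho$ have norm at most $H$, where $H\ge e$, and let $V_i=I/4+\sum_{j<i}v_jv_j^\top$. If $A\ge1$ and $\|v_i\|_{V_i^{-1}}^2\ge1/A$ for all $i$, then $\sqrt N\le8A\rho\log H$.*

*Proof.* For $N\ge1$, the matrix determinant lemma gives

$$e^{N/(2A)}\le\left(1+\frac1A\right)^N\le\frac{\det V_{N+1}}{\det V_1}\le(1+4NH^2)^\rho .$$

Take logarithms and use $\log(1+4NH^2)\le\log(5N)+2\log H\le4\sqrt N\log H$. □

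**Lemma 6.** *Let $S\ge1$ and let $m\ge6S$ be an integer. There is a real polynomial $P_m(z,y)$, of degree less than $m$ in $z$ and less than $2m$ in $y$, such that for all $z\in[-2S,0]$ and $r\in\mathbb R$,*

$$P_m(z,re^z)=E(z)+(r-1)\,Q(z,r),$$

*where*

*(a) $|E(z)|\le(6S/m)^{2m^2}$;*

*(b) $|Q(z,r)|\le2m\max\{1,|r|\}^{2m-2}$;*

*(c) $Q(z,r)\ge e^{-8m^2}$ if $(-1)^mr\ge0$;*

*(d) $Q(z,r)\ge e^{-4Sm}$ if $m$ is even and $r\ge1/2$.*

*Proof.* Let $\omega(\zeta)=\prod_{j=0}^{2m-1}(\zeta-j)$. For $0\le k\le2m-2$, let $\omega_k=|\omega(k+1/2)|$. The sign of $\omega(k+1/2)$ is $(-1)^{k+1}$. Since

$$\frac{\omega_{k+1}}{\omega_k}=\frac{k+3/2}{2m-3/2-k},$$

the smallest $\omega_k$ is $\omega_{m-1}=\prod_{j=1}^m(j-1/2)^2$. Using $m!\ge(m/e)^m$, we get

$$(m/6)^{2m}\le\omega_{m-1}\le m^{2m},\qquad\omega_0\le(2m)^{2m}. \tag{6}$$

**Construction.** The residue of $e^{\zeta z}\omega(\zeta)^{-m}$ at $\zeta=j$ is $p_j(z)e^{jz}$, where $p_j$ is a real polynomial of degree less than $m$. These are Hermite's polynomials. Define

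$$\gamma=(-1)^{m+1}\omega_{m-1}^m,\qquad P_m(z,y)=\gamma\sum_{j=0}^{2m-1}p_j(z)y^j,\qquad E(z)=P_m(z,e^z).$$

The identity $r^j-1=(r-1)\sum_{k<j}r^k$ gives the stated decomposition, with

$$Q(z,r)=\gamma\sum_{k=0}^{2m-2}r^k\sum_{j>k}p_j(z)e^{jz}. \tag{7}$$

**The remainder.** Let $L=2m^2$. The sum of all residues is the divided difference of $\zeta\mapsto e^{\zeta z}$ at the $L$ roots of $\omega^m$. By the mean value theorem for divided differences, it equals $z^{L-1}e^{\xi z}/(L-1)!$ for some $\xi\ge0$. Since $z\le0$, (6) gives

$$|E(z)|\le m^L\,\frac{L(2S)^L}{L!}\le L\left(\frac{eS}{m}\right)^L\le\left(\frac{6S}{m}\right)^L .$$

This proves (a).

**A positive representation.** For $z\le0$, the function $e^{\zeta z}\omega(\zeta)^{-m}$ decays at least quadratically in the right half-plane. Closing the line $\operatorname{Re}\zeta=k+1/2$ to the right gives

$$\sum_{j>k}p_j(z)e^{jz}=-\frac{e^{(k+1/2)z}}{2\pi}\int_{-\infty}^{\infty}e^{\mathrm itz}\,\omega(k+1/2+\mathrm it)^{-m}\,dt .$$

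Let $b_j=k+1/2-j$. If $X$ is a standard exponential random variable and $b\ne0$, then $(b+\mathrm it)^{-1}=b^{-1}\mathbb E[e^{-\mathrm itX/b}]$. Hence

$$\omega(k+1/2+\mathrm it)^{-m}=\omega(k+1/2)^{-m}\,\mathbb E[e^{-\mathrm itZ_k}],\qquad Z_k=\sum_{j=0}^{2m-1}\sum_{l=1}^m\frac{X_{j,l}}{b_j},$$

where the $X_{j,l}$ are independent standard exponential variables. Let $f_k$ be the density of $Z_k$. Fourier inversion and (7) give

$$Q(z,r)=\sum_{k=0}^{2m-2}q_k(z)\big((-1)^mr\big)^k,\qquad q_k(z)=\left(\frac{\omega_{m-1}}{\omega_k}\right)^me^{(k+1/2)z}f_k(z). \tag{8}$$

**Bounds on the coefficients.** Both $1/2$ and $-1/2$ occur among the $b_j$. So $Z_k=2X-2X'+Z_k'$, with independent summands. The density of $2X-2X'$ is $\frac14e^{-|z|/2}$, and thus $f_k(z)=\frac14\mathbb E[e^{-|z-Z_k'|/2}]$. By Jensen's inequality,

$$\tfrac14\exp\left[-S-\tfrac12\mathbb E|Z_k'|\right]\le f_k(z)\le\tfrac14 .$$

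In particular, $0<q_k\le1$, which proves (b).

The variable $Z_0'$ has fewer than $2m^2$ summands, each with mean absolute value at most $2$. So $\mathbb E|Z_0'|\le4m^2$. By (6) and $m\ge6S$,

$$q_0(z)\ge12^{-2m^2}\cdot\tfrac14e^{-2S-2m^2}\ge e^{-8m^2}.$$

If $(-1)^mr\ge0$, all terms in (8) are nonnegative. This proves (c).

For $k=m-1$, the numbers $b_j$ are symmetric about zero. So $Z_{m-1}'$ has mean zero and variance at most $2m\sum_{j\ge1}(j-1/2)^{-2}=\pi^2m$. Since $m\ge6$,

$$q_{m-1}(z)\ge\tfrac14\exp\left[-2Sm-\pi\sqrt m/2\right]\ge e^{-3Sm}.$$

For even $m$ and $r\ge1/2$, (8) gives $Q(z,r)\ge2^{-m}q_{m-1}(z)\ge e^{-4Sm}$. This proves (d). □
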